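# A Short Uniqueness Proof for the Canonical Polyadic Decomposition with a Vandermonde Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer showed that a third-order decomposition with factor matrices A, B, C, where A is Vandermonde with distinct generators, is unique within the Vandermonde model under two rank conditions. Both C and the Khatri-Rao product of A, without its last row, and B are required to have full column rank. We prove this by a dimension count and one subtraction. No singular value or eigenvalue decomposition, matrix inverse, determinant or earlier uniqueness theorem is needed. The generic bound and the spatially smoothed version are also proved in full. A separate argument shows that, for distinct generators, the smoothed condition is necessary when competing decompositions may have arbitrary complex generators.**

***Index Terms*—tensor, canonical polyadic decomposition, Vandermonde matrix, uniqueness, spatial smoothing.**

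## I. Introduction

Separating signals by a Canonical Polyadic Decomposition (CPD) is meaningful only when the data determine the rank-1 terms. Uniform sampling in space, time or frequency often makes one factor matrix Vandermonde. Sørensen and De Lathauwer [1] showed that many more terms can then be identified than the usual unconstrained conditions guarantee. Their result remains a standard tool in wireless communication; see [2, Theorem 1].

We give a direct proof of their main theorem, [1, Theorem III.2], including its generic part. A dimension count writes each exponential sequence of a competing decomposition as a combination of the true ones. The first-order difference that annihilates the competing sequence then shows that only one true sequence occurs in the combination. The ingredients are classical and are credited below. Our contribution is the shorter derivation.

After fixing notation, we recall the model and the earlier arguments in Section II. Section III contains the proof, its extension by spatial smoothing, and a converse. Section IV concludes.

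### A. Notation

All scalars are complex. The outer and Kronecker products are written $\circ$ and $\otimes$. The Khatri-Rao product $\mathbf A\odot\mathbf B$ has columns $\mathbf a_r\otimes\mathbf b_r$. We put

$$\mathbf v_p(z)=[1,z,\dots,z^{p-1}]^T .$$

For a vector $\mathbf u$ made of blocks of length $I_2$, removing the first block gives $\overline{\mathbf u}$ and removing the last block gives $\underline{\mathbf u}$. Both operations are linear, and for $p\ge2$,

$$\mathbf u=\mathbf v_p(z)\otimes\mathbf b\quad\Longrightarrow\quad\overline{\mathbf u}=z\,\underline{\mathbf u}. \tag{1}$$

### B. Canonical Polyadic Decomposition

The rank of $\mathcal X\in\mathbb C^{I_1\times I_2\times I_3}$ is the least $R$ for which $\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$. A sum of that length is a CPD. Let $\mathbf X_0,\dots,\mathbf X_{I_1-1}\in\mathbb C^{I_2\times I_3}$ be the slices obtained by fixing the first index. Stacking them gives, for any such sum, minimal or not,

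$$\mathbf X_{(1)}=\sum_{r=1}^R(\mathbf a_r\otimes\mathbf b_r)\mathbf c_r^T=(\mathbf A\odot\mathbf B)\mathbf C^T. \tag{2}$$

## II. Vandermonde Structured Decompositions

Throughout, $I_1\ge2$ and $R\ge1$. A *Vandermonde decomposition* with generators $z_1,\dots,z_R$ is an expression

$$\mathcal X=\sum_{r=1}^R\mathbf v_{I_1}(z_r)\circ\mathbf b_r\circ\mathbf c_r. \tag{3}$$

We write $\mathbf A_p=[\mathbf v_p(z_1),\dots,\mathbf v_p(z_R)]$.

We call (3) *unique* if every Vandermonde decomposition $\mathcal X=\sum_s\mathbf v_{I_1}(\hat z_s)\circ\hat{\mathbf b}_s\circ\hat{\mathbf c}_s$ with at most $R$ terms has exactly $R$ terms and, after renumbering, satisfies

$$\hat z_r=z_r,\qquad\hat{\mathbf b}_r=\lambda_r\mathbf b_r,\qquad\mathbf c_r=\lambda_r\hat{\mathbf c}_r,\qquad\lambda_r\ne0. \tag{4}$$

No rank or distinctness assumption is made on the competing decomposition.

A property is *generic* if it holds for all $(z_1,\dots,z_R,\mathbf B,\mathbf C)$ outside a set of Lebesgue measure zero. It then has probability one under every absolutely continuous distribution.

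### A. Existing Proofs

The proof in [1] adapts ESPRIT [3]. It takes a Singular Value Decomposition (SVD) of $\mathbf X_{(1)}$, forms a shift matrix with a pseudo-inverse, finds the generators by an Eigenvalue Decomposition (EVD), and solves for the other factors. Its generic part is deduced from the almost-sure rank theorem of Jiang, Sidiropoulos and ten Berge [4].

Another standard route turns shift invariance into a tensor with two slices, as in [5]. One then invokes the Jennrich–Harshman theorem [6]: a CPD is unique if two factor matrices have full column rank and the columns of the third are pairwise linearly independent. The work now lies in that theorem. It can be proved by an EVD or by rank arguments; see [7] and [8, Appendix B].

### B. Related Ideas

Asking which structured vectors lie in the column space of the data is the principle of MUSIC [9]. It also underlies the uniqueness criterion of Jiang and Sidiropoulos [10] for a CPD with a factor of full column rank.

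The closest relative of our key step is the rank reduction estimator of Pesavento, Mecklenbräuker and Böhme [11]. It identifies the generators through the rank drop of a matrix polynomial, which detects vectors $\mathbf v_{I_1}(z)\otimes\mathbf b$ in the signal subspace. We claim no priority for this characterization of the generators. Relation (1) is the shift invariance of [3], and the subtraction in (6) below is the textbook device for proving that distinct exponentials are independent.

### C. Spatial Smoothing

We use spatial smoothing [12] in the same way as [1]. Choose integers $K\ge2$ and $L\ge1$ with $K+L=I_1+1$. Let $\mathcal Y$ be the tensor with slices $[\mathbf X_k,\dots,\mathbf X_{k+L-1}]$, $0\le k<K$. It depends only on $\mathcal X$. Since $z^{k+l}=z^kz^l$, every Vandermonde decomposition (3) of $\mathcal X$ gives one of $\mathcal Y$:

$$\mathcal Y=\sum_{r=1}^R\mathbf v_K(z_r)\circ\mathbf b_r\circ\big(\mathbf v_L(z_r)\otimes\mathbf c_r\big). \tag{5}$$

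## III. Direct Proofs for Vandermonde Structured Decompositions

Subsection III-A proves the main theorem, and Subsection III-B deduces its smoothed version. The first three statements carry the same numbers as their counterparts in [1]. Subsection III-C gives a converse, on which the other proofs do not depend.

### A. Uniqueness

The following lemma is needed only for the generic statements. We use the familiar method of adding one column at a time.

**Lemma III.1.** *For $p\ge1$, the generic rank of $\mathbf A_p\odot\mathbf B$ is $\min(pI_2,R)$.*

*Proof:* Let $r\le\min(pI_2,R)$ and fix the first $r-1$ columns. Some nonzero row vector $[\mathbf y_0^T,\dots,\mathbf y_{p-1}^T]$, with $\mathbf y_i\in\mathbb C^{I_2}$, annihilates them. If column $r$ lies in their span, then

$$\big(\mathbf y_0+z_r\mathbf y_1+\dots+z_r^{p-1}\mathbf y_{p-1}\big)^T\mathbf b_r=0 .$$

The vector in parentheses vanishes for only finitely many $z_r$. For every other $z_r$, the equation confines $\mathbf b_r$ to a hyperplane. By Fubini's theorem, column $r$ generically lies outside the span of its predecessors. Hence the first $\min(pI_2,R)$ columns are generically independent. ∎

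**Theorem III.2 (Sørensen and De Lathauwer).** *Suppose that the generators in (3) are distinct and that $\mathbf A_{I_1-1}\odot\mathbf B$ and $\mathbf C$ have full column rank. Then $\mathcal X$ has rank $R$ and the Vandermonde decomposition (3) is unique. The hypotheses hold generically when*

$$R\le\min\big((I_1-1)I_2,\;I_3\big).$$

*Proof:* Put $\mathbf u_r=\mathbf v_{I_1}(z_r)\otimes\mathbf b_r$. The $\underline{\mathbf u}_r$ are independent by hypothesis, so the $\mathbf u_r$ are too. Since $\mathbf C^T$ is onto, (2) shows that the $\mathbf u_r$ form a basis of the column space of $\mathbf X_{(1)}$. In any decomposition of $\mathcal X$ with at most $R$ terms, the span of the vectors $\hat{\mathbf u}_s=\hat{\mathbf a}_s\otimes\hat{\mathbf b}_s$ contains this $R$-dimensional space. So there are exactly $R$ of them, and they form another basis of it. In particular, $\mathcal X$ has rank $R$.

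Now let the second decomposition be Vandermonde. Fix $s$ and write $\hat{\mathbf u}_s=\sum_rt_r\mathbf u_r$. By (1),

$$\mathbf 0=\overline{\hat{\mathbf u}}_s-\hat z_s\,\underline{\hat{\mathbf u}}_s=\sum_{r=1}^Rt_r\,(z_r-\hat z_s)\,\underline{\mathbf u}_r . \tag{6}$$

Thus $t_r=0$ unless $z_r=\hat z_s$. The $z_r$ are distinct and $\hat{\mathbf u}_s\ne\mathbf 0$, so for exactly one $r$ we have $\hat z_s=z_r$ and $\hat{\mathbf u}_s=t_r\mathbf u_r$.

Different $s$ give different $r$, because the $\hat{\mathbf u}_s$ are independent. Renumber so that $\hat z_r=z_r$ and $\hat{\mathbf u}_r=\lambda_r\mathbf u_r$, with $\lambda_r\ne0$. The first block gives $\hat{\mathbf b}_r=\lambda_r\mathbf b_r$. By (2), $\sum_r\mathbf u_r(\mathbf c_r-\lambda_r\hat{\mathbf c}_r)^T=\mathbf 0$, so $\mathbf c_r=\lambda_r\hat{\mathbf c}_r$. This is (4).

Finally, the generators are generically distinct. The generic rank conditions follow from Lemma III.1, applied to $\mathbf B$ with $p=I_1-1$ and to $\mathbf C$ with $p=1$. ∎

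The generic statement also holds for generators on the unit circle with arc-length measure, as is natural for uniform linear arrays. Indeed, the proofs use only that finite sets of generator values have measure zero.

Table I compares this proof with those of Subsection II-A. The nearest of them is the two-slice route with a rank-based proof of the Jennrich–Harshman theorem. It shares our dimension count and final cancellation. In addition, it must build an auxiliary tensor, find the rank-1 matrices in a space of matrices, and translate the result back. These steps disappear here because the competing decomposition supplies the number $\hat z_s$. Once that number is given, the Vandermonde constraint is the linear equation (6).

**TABLE I.** Steps used to prove the deterministic part of Theorem III.2.

| Proof | Auxiliary objects | How the terms are matched |
|---|---|---|
| ESPRIT [1] | SVD, pseudo-inverse, shift matrix | Uniqueness of an EVD |
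| Two slices, spectral | Second tensor, matrix pencil | Uniqueness of an EVD |
| Two slices, rank-based | Second tensor, space of matrices | Classification of its rank-1 members |
| This paper | None | Comparison of coefficients in (6) |

### B. Uniqueness with Spatial Smoothing

Smoothing removes the requirement that $\mathbf C$ have full column rank.

**Corollary III.3.** *Suppose that the generators in (3) are distinct and that, for some $K\ge2$ and $L\ge1$ with $K+L=I_1+1$,*

$$\mathbf A_{K-1}\odot\mathbf B\quad\text{and}\quad\mathbf A_L\odot\mathbf C\quad\text{have full column rank.} \tag{7}$$

*Then the Vandermonde decomposition (3) is unique. Generically, such a pair $(K,L)$ exists if and only if*

$$\left\lceil\frac R{I_2}\right\rceil+\left\lceil\frac R{I_3}\right\rceil\le I_1 . \tag{8}$$

*Proof:* Theorem III.2 applies to (5), and a competing decomposition of $\mathcal X$ gives one of $\mathcal Y$. It therefore has $R$ terms, and after renumbering

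$$\hat z_r=z_r,\qquad\hat{\mathbf b}_r=\lambda_r\mathbf b_r,\qquad\mathbf v_L(z_r)\otimes\mathbf c_r=\lambda_r\,\mathbf v_L(z_r)\otimes\hat{\mathbf c}_r .$$

The first $I_3$ entries of the last equation complete (4). By Lemma III.1, condition (7) is generically equivalent to $K-1\ge\lceil R/I_2\rceil$ and $L\ge\lceil R/I_3\rceil$. These inequalities can be met with $(K-1)+L=I_1$ exactly when (8) holds. ∎

### C. Necessity

Put $\mathbf Z=\operatorname{diag}(z_1,\dots,z_R)$. Then (3) says that

$$\mathbf X_n=\mathbf B\mathbf Z^n\mathbf C^T,\qquad0\le n<I_1 .$$

In system theory this is a *partial realization* of the sequence of slices, a subject that goes back to Kalman [13] and Tether [14]. The next proposition is the diagonal form of the classical uniqueness criterion of that theory. We include a direct proof.

**Proposition III.4.** *Suppose that the generators in (3) are distinct. Then (3) is unique among Vandermonde decompositions with arbitrary complex generators if and only if (7) holds for some $K\ge2$ and $L\ge1$ with $K+L=I_1+1$.*

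*Proof:* Sufficiency is Corollary III.3. Suppose that no pair satisfies (7). We may assume that all $\mathbf b_r$ and $\mathbf c_r$ are nonzero, since otherwise a term can be dropped and (3) is not unique. As $\mathbf A_R$ is nonsingular, $\mathbf A_R\odot\mathbf B$ and $\mathbf A_R\odot\mathbf C$ then have full column rank.

Let $\alpha,\beta\ge1$ be the least integers for which $\mathbf A_\alpha\odot\mathbf B$ and $\mathbf A_\beta\odot\mathbf C$ have full column rank. Our assumption means that $\alpha+\beta>I_1$. The row blocks of these matrices are $\mathbf B\mathbf Z^i$ and $\mathbf C\mathbf Z^j$. By the choice of $\alpha$ and $\beta$, there are $\mathbf f,\mathbf g\in\mathbb C^R$ with

$$\begin{aligned}
\mathbf B\mathbf Z^i\mathbf f&=\mathbf 0\quad(0\le i<\alpha-1),&\qquad\mathbf B\mathbf Z^{\alpha-1}\mathbf f&\ne\mathbf 0,\\
\mathbf C\mathbf Z^j\mathbf g&=\mathbf 0\quad(0\le j<\beta-1),&\qquad\mathbf C\mathbf Z^{\beta-1}\mathbf g&\ne\mathbf 0 .
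\end{aligned}$$

Set $\mathbf W=\mathbf Z+\varepsilon\mathbf f\mathbf g^T$, with $\varepsilon\ne0$ so small that $\mathbf W$ still has distinct eigenvalues. Induction gives $\mathbf B\mathbf W^i=\mathbf B\mathbf Z^i$ for $0\le i\le\alpha-1$, and $\mathbf W^j\mathbf C^T=\mathbf Z^j\mathbf C^T$ for $0\le j\le\beta-1$. Multiplying these identities, with one extra factor $\mathbf W$ between them in the second case below, we obtain

$$\mathbf B\mathbf W^n\mathbf C^T-\mathbf B\mathbf Z^n\mathbf C^T=
\begin{cases}
\mathbf 0,&0\le n\le\alpha+\beta-2,\\
\varepsilon(\mathbf B\mathbf Z^{\alpha-1}\mathbf f)(\mathbf C\mathbf Z^{\beta-1}\mathbf g)^T\ne\mathbf 0,&n=\alpha+\beta-1 .
\end{cases} \tag{9}$$

Write $\mathbf W=\mathbf T\hat{\mathbf Z}\mathbf T^{-1}$ with $\hat{\mathbf Z}$ diagonal, and put $\hat{\mathbf B}=\mathbf B\mathbf T$ and $\hat{\mathbf C}^T=\mathbf T^{-1}\mathbf C^T$. Since $I_1-1\le\alpha+\beta-2$, the first case of (9) shows that these matrices give an $R$-term Vandermonde decomposition of $\mathcal X$. If it satisfied (4), then $\hat{\mathbf B}\hat{\mathbf Z}^n\hat{\mathbf C}^T=\mathbf B\mathbf Z^n\mathbf C^T$ would hold for every $n\ge0$. This contradicts the second case of (9). ∎

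Thus (8) is the exact range of generic uniqueness for complex generators. In particular, when $I_3\ge R$, the bound $R\le(I_1-1)I_2$ of Theorem III.2 cannot be raised. The proposition does not address models that confine the competing generators to the unit circle.

## IV. Conclusion

Under the distinctness and rank hypotheses of [1], uniqueness of a Vandermonde structured CPD follows by comparing two bases of one column space through (6). The generic bound follows by adding columns one at a time. The smoothed version is an immediate consequence, and its condition is also necessary when the generators are distinct and competing generators are unrestricted. Our proof concerns uniqueness only; to compute the factors, one still uses the ESPRIT-type algorithm of [1].
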